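\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{float}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{exm}{Example}[section]
\newtheorem{rem}[dfn]{Remark}

\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\MSOL}{\mathrm{MSOL}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}
\allowdisplaybreaks

\title{An Inertial Projection Method for Hemicontinuous Quasimonotone Variational Inequalities\\ in Hilbert and Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Shehu and Iyiola proved weak convergence of an inertial line search method for variational inequalities whose feasible set is affine and whose cost function is monotone and uniformly continuous on bounded sets. We replace the line search by a running average of normalized values of the cost function, which needs one evaluation per iteration. If a Minty solution exists, the new method converges weakly on any closed convex set for every quasimonotone hemicontinuous cost function on a Hilbert space. For monotone cost functions, convergence to a Minty solution needs no continuity at all. A hybrid version converges strongly in uniformly convex smooth Banach spaces, for all bounded inertial factors. We also show that a change of method is necessary: the line search method can fail for a monotone cost function of class $C^\infty$.
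\end{abstract}

\section{Introduction}\label{Sec:Intro}

Let $H$ be a real Hilbert space, let $C\subseteq H$ be nonempty, closed and convex, and let $F$ be an $H$-valued mapping defined at least on $C$. The variational inequality VI($F,C$) asks for a point $x\in C$ with
\begin{equation}\label{vi}
\langle F(x),u-x\rangle\geq0\quad\forall u\in C.
\end{equation}
Its Minty, or dual, form asks for a point $x\in C$ with
\begin{equation}\label{mvi}
\langle F(u),u-x\rangle\geq0\quad\forall u\in C.
\end{equation}
We write $\SOL$ and $\MSOL$ for the two solution sets. They coincide if $F$ is pseudomonotone and hemicontinuous.

When $F$ is not Lipschitz continuous, a classical approach is to find a separating hyperplane by a line search and to project onto it \cite{IusemSvaiter,Konnov,SolodovSvaiter}. Shehu and Iyiola \cite{SI} studied the following inertial version, in which $x_0=x_1$ and $\gamma,\sigma\in(0,1)$:
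\begin{equation}\label{SIalg}
\left\{\begin{array}{l}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
y_n=w_n-\eta_n r(w_n),\qquad r(w):=w-P_C(w-F(w)),\\
x_{n+1}=P_{K_n}(w_n),\qquad K_n:=\{x\in C:\langle F(y_n),x-y_n\rangle\leq0\}.
\end{array}\right.
\end{equation}
Here $\eta_n$ is the largest of $1,\gamma,\gamma^2,\dots$ for which
\begin{equation}\label{armijo}
\langle F(y_n),r(w_n)\rangle\geq\frac\sigma2\|r(w_n)\|^2.
\end{equation}
(We take $x_1\in C$ and read their half-space relative to $C$, so that the iterates stay in the domain of $F$.) Their main result \cite[Thm.\ 4.4]{SI} gives weak convergence to a solution when $C$ is affine, $F$ is monotone and uniformly continuous on bounded sets, $\SOL\neq\emptyset$, and $\{\alpha_n\}$ is nondecreasing with $\sup\alpha_n<1/3$. They name larger inertial factors and Banach spaces as the next problems.

In finite dimensions continuity of $F$ suffices for methods of this type \cite{JE,SolodovSvaiter}, and monotonicity can be replaced by $\MSOL\neq\emptyset$ if all earlier half-spaces are kept \cite{YeHe}. In infinite dimensions, the results that weaken monotonicity keep uniform continuity and usually add a condition in the weak topology. Vuong and Shehu \cite{VuongShehu} treat pseudomonotone mappings that are uniformly continuous on bounded sets and sequentially weakly continuous. Liu and Yang \cite{LiuYang} treat quasimonotone mappings that are Lipschitz and sequentially weakly continuous. The recent quasimonotone results of Wang, Liu and Yang \cite{WLY} and of Peng, Luo and Adamu \cite{PLA} assume at least uniform continuity, weak sequential lower semicontinuity of $\|F(\cdot)\|$, and a restriction on the zeros of $F$. The Banach space methods in \cite{Cai,Zheng} also rest on uniform continuity on bounded sets.

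For monotone mappings, continuity can be avoided by a vanishing regularization \cite{Bruck74} or by passing to ergodic means \cite{Bruck77}, but both devices depend on monotonicity. Separating hyperplanes for set-valued mappings have been produced by inner loops in finite dimensions \cite{BSS,Konnov}. In Hilbert spaces, D\'iaz Mill\'an \cite{DM} obtains them from an oracle that approximately solves the maximization problem defining the Minty gap.

The next example shows how easily the usual hypotheses fail.

\begin{exm}\label{ex}
On $H=\ell^2$ let $G(x):=(k\,x_k^{2k-1})_{k\geq1}$. This mapping is monotone and continuous. It is unbounded on the unit vectors, so it is not uniformly continuous on the unit ball. Let $A$ be a bounded skew-adjoint operator, let $\varphi:H\to[0,\infty)$ be continuous along lines, and put $F(x):=\varphi(x)(Ax+G(x))$. Then $F$ is quasimonotone and hemicontinuous, and $0\in\MSOL$ whenever $0\in C$. In general $F$ is not monotone, not continuous and not bounded on bounded sets, and it has zeros outside $\MSOL$.
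\end{exm}

The aim of this paper is a method that covers all such problems. We prove the following.
\begin{itemize}
\item In Hilbert spaces, an inertial half-space projection method stops at a solution or converges weakly to one whenever $F:H\to H$ is quasimonotone and hemicontinuous and $\MSOL\neq\emptyset$ (Theorem~\ref{main}). The set $C$ is any closed convex set. An iteration uses one value of $F$, one projection onto $C$ and one half-space. The theorem covers every problem and every inertial sequence allowed in \cite{SI}. It also gives weak convergence of the iterates themselves for set-valued maximal monotone operators (Corollary~\ref{cor}).
\item In uniformly convex smooth Banach spaces, a version with two half-spaces converges strongly under the same hypotheses on $F$, for any bounded $\{\alpha_n\}$ (Theorem~\ref{banach}).
\item For the method \eqref{SIalg} itself, uniform continuity cannot be weakened to continuity, or even replaced by $C^\infty$ smoothness (Theorem~\ref{counter}).
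\end{itemize}
We know of no published convergence theorem in infinite dimensions for an explicit method under quasimonotonicity and hemicontinuity alone.

Section~\ref{Sec:Prelims} collects the tools, and Section~\ref{Sec:Method} describes the method. Convergence is proved in Section~\ref{Sec:Convergence}. Section~\ref{Sec:Counter} contains the counterexample, and Section~\ref{Sec:Final} lists what remains open.

\section{Preliminaries}\label{Sec:Prelims}

Throughout, $X$ is a real uniformly convex and smooth Banach space, for example a Hilbert space or $L^p$ with $1<p<\infty$. The duality mapping $J:X\to X^*$ is the G\^ateaux derivative of $\frac12\|\cdot\|^2$, and $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$. If $X=H$, then $X^*=H$ and $J$ is the identity. Problems \eqref{vi} and \eqref{mvi} keep their meaning when $C\subseteq X$ and $F$ takes values in $X^*$.

\begin{dfn}
Let $\Omega\subseteq X$ be convex. We say that $F:\Omega\to X^*$ is
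\begin{itemize}
\item[{\rm(a)}] {\em monotone} if $\langle F(x)-F(y),x-y\rangle\geq0$ for all $x,y\in\Omega$;
\item[{\rm(b)}] {\em pseudomonotone} if $\langle F(x),y-x\rangle\geq0$ implies $\langle F(y),y-x\rangle\geq0$;
\item[{\rm(c)}] {\em quasimonotone} if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\geq0$;
\item[{\rm(d)}] {\em hemicontinuous} if $t\mapsto\langle F(x+t(y-x)),v\rangle$ is continuous on $[0,1]$ for all $x,y\in\Omega$ and $v\in X$.
\end{itemize}
\end{dfn}

Clearly (a) implies (b), and (b) implies (c). The set $\MSOL$ is always closed and convex. If $F$ is pseudomonotone, then $\SOL\subseteq\MSOL$. If $F$ is hemicontinuous on $C$, then $\MSOL\subseteq\SOL$: test \eqref{mvi} at $x+t(u-x)$ and let $t\downarrow0$.

For $w\in X$ and $d\in X^*$ we use the following form of Fukushima's regularized gap function \cite{Fukushima}:
\begin{equation}\label{Phi}
\Phi(w,d):=\max_{y\in C}\Big\{\langle d,w-y\rangle-\frac12\|w-y\|^2\Big\}.
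\end{equation}
The maximum is attained at a unique point $y=\Pi(w,d)$ of $C$, which is characterized by
\begin{equation}\label{char}
\langle J(w-y)-d,u-y\rangle\leq0\quad\forall u\in C.
\end{equation}
For $d=0$ this is the metric projection $P_C(w)$. In a Hilbert space, $\Pi(w,d)=P_C(w-d)$.

\begin{lem}[{\cite[Thm.\ 2]{Xu}}]\label{uc}
If $\{u_n\}$ and $\{v_n\}$ are bounded in $X$ and $\frac12\|u_n\|^2+\frac12\|v_n\|^2-\|\frac12(u_n+v_n)\|^2\to0$, then $\|u_n-v_n\|\to0$.
\end{lem}

\begin{lem}\label{prox}
\begin{itemize}
\item[{\rm(a)}] On bounded subsets of $X\times X^*$, both $\Pi$ and $\Phi$ are bounded, and $\Phi$ is Lipschitz in $w$ uniformly in $d$.
\item[{\rm(b)}] $\Phi(w,d')\leq\Phi(w,d)+\langle d'-d,w-\Pi(w,d')\rangle$.
\item[{\rm(c)}] If $\{w_n\}$ and $\{d_n\}$ are bounded and $\|d_n'-d_n\|\to0$, then\\ $\|\Pi(w_n,d_n')-\Pi(w_n,d_n)\|\to0$.
\end{itemize}
\end{lem}

\begin{proof}
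Put $r=w-\Pi(w,d)$ and $r'=w-\Pi(w,d')$. Comparison with a fixed $c\in C$ gives $\frac12\|r\|^2-\|d\|\|r\|\leq\frac12\|w-c\|^2+\|d\|\|w-c\|$. So, for bounded $(w,d)$, the maximum in \eqref{Phi} may be taken over a fixed bounded part of $C$. This gives (a). Part (b) follows by inserting $y=\Pi(w,d')$ in \eqref{Phi}. For (c), compare each of the two maximizers with their midpoint and add the inequalities. The result is
$$\tfrac12\|r\|^2+\tfrac12\|r'\|^2-\|\tfrac12(r+r')\|^2\leq\tfrac12\langle d-d',r-r'\rangle,$$
and Lemma~\ref{uc} applies.
\end{proof}

\begin{lem}[\cite{AA}]\label{aa}
Let $\varphi_n,\delta_n\geq0$ and $0\leq\alpha_n\leq\alpha<1$. If $\sum\delta_n<\infty$ and $\varphi_{n+1}\leq\varphi_n+\alpha_n(\varphi_n-\varphi_{n-1})+\delta_n$ for all $n\geq1$, then $\{\varphi_n\}$ converges.
\end{lem}

\begin{lem}[Opial's lemma, see \cite{BC}]\label{opial}
Let $\emptyset\neq S\subseteq H$. If $\{\|x_n-p\|\}$ converges for each $p\in S$ and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ has a weak limit in $S$.
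\end{lem}

\section{Proposed Method}\label{Sec:Method}

Our hypotheses on the problem and on the parameters are the following.

\begin{asm}\label{Ass:VI}
\leavevmode
\begin{itemize}
\item[(a)] $C\subseteq X$ is nonempty, closed and convex, $\Omega\supseteq C$ is convex, and $F:\Omega\to X^*$.
\item[(b)] At least one of the following holds:
\begin{itemize}
\item[(F1)] $F$ is quasimonotone and hemicontinuous on $\Omega$, and $C\cap\inte\Omega\neq\emptyset$;
\item[(F2)] $F$ is monotone on $\Omega$, and $C\subseteq\inte\Omega$;
\item[(F3)] $F$ is monotone on $C$ and bounded on bounded subsets of $C$.
\end{itemize}
\item[(c)] $\MSOL\neq\emptyset$.
\end{itemize}
\end{asm}

The interior conditions hold automatically in the usual case $\Omega=X$. A mapping that is uniformly continuous on a bounded convex set is bounded there. Hence the problems treated in \cite{SI} satisfy Assumption~\ref{Ass:VI} with (F3).

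\begin{asm}\label{Ass:Par}
The sequence $\{\alpha_n\}$ is nonnegative and nondecreasing with limit $\alpha<1$, and
$$0<\rho<\frac{2(1-\alpha)^2}{1-\alpha+2\alpha^2}.$$
\end{asm}

For $\rho=1$ this is the condition $\alpha<1/3$ of \cite{SI}, and every $\alpha<1$ is allowed if $\rho$ is small enough. This trade-off between inertia and relaxation is known from proximal methods \cite{Alvarez,AC}.

\begin{algorithm}[H]
\caption{Inertial Projection Method with Averaged Directions ($X=H$)}\label{Alg1}
\begin{algorithmic}[1]
\State Pick $x_1\in H$. Put $x_0=w_1=x_1$, $d_1=0$ and $n=1$.
\State Compute $y_n=P_C(w_n-d_n)$. If $F(y_n)=0$: STOP. Otherwise put
$$g_n=\frac{F(y_n)}{\|F(y_n)\|},\qquad a_n=g_n-d_n+w_n-y_n,$$
$$C_n=\{x:\langle a_n,x-y_n\rangle\leq0\}.$$
\State Take a closed convex set $D_n\supseteq\MSOL$ (by default $D_n=H$) and compute
$$x_{n+1}=w_n+\rho\big(P_{C_n\cap D_n}(w_n)-w_n\big).$$
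\State Put $w_{n+1}=x_{n+1}+\alpha_{n+1}(x_{n+1}-x_n)$ and
\begin{equation}\label{theta}
\theta_n=\min\Big\{1,\frac1n+\sqrt{\|w_{n+1}-w_n\|}\Big\},\qquad d_{n+1}=(1-\theta_n)d_n+\theta_ng_n.
\end{equation}
\State Increase $n$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Hybrid Version (general $X$)}\label{Alg2}
Take any bounded real sequence $\{\alpha_n\}$ and $x_1\in X$, and run Algorithm~\ref{Alg1} with two changes. In Step 2 use
\begin{equation}\label{banachstep}
y_n=\Pi(w_n,d_n),\qquad a_n=g_n-d_n+J(w_n-y_n).
\end{equation}
Replace Step 3 by
$$x_{n+1}=P_{C_n\cap Q_n}(x_1),\qquad Q_n=\{x:\langle J(x_1-x_n),x-x_n\rangle\leq0\}.$$
\end{algorithm}

In a Hilbert space \eqref{banachstep} agrees with Step 2, so it holds for both algorithms. If either algorithm stops, then $y_n\in\SOL$. In the lemmas below we therefore assume that $F(y_n)\neq0$ for all $n$.

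\begin{rem}\label{Rem:method}
(a) With $D_n=H$, Step 3 is explicit. It gives $x_{n+1}=w_n$ if $w_n\in C_n$, and $x_{n+1}=w_n-\rho\langle a_n,w_n-y_n\rangle a_n/\|a_n\|^2$ otherwise. The mapping $F$ is evaluated only at $y_n\in C$. It does not matter that $w_n$ may leave $C$, so $C$ need not be affine.

(b) The sets $D_n$ allow one to keep the line search. In the setting of \cite{SI}, take $x_1\in C$, $\rho=1$, and let $D_n$ be the set $K_n$ that \eqref{SIalg} produces from $w_n$. Algorithm~\ref{Alg1} is then the method \eqref{SIalg} with one more half-space in the projection.

(c) Several ingredients are borrowed. The normal $a_n$ has the form used in projection and contraction methods \cite{SolodovTseng}, and the reuse of old values of $F$ goes back to Popov \cite{Popov}. Convex combinations of normalized values occur in the inner loop of Konnov's methods for set-valued problems \cite{Konnov}. Running averages of directions, analysed with a function like $\Phi$, were used by Ruszczy\'nski \cite{Rus} in stochastic optimization. The step with $Q_n$ is due to Haugazeau \cite{Haugazeau}; see \cite{OT} for Banach spaces. The new ingredients are the rule \eqref{theta}, which ties the averaging weight to the motion of the iterates and so makes an inner loop unnecessary, and Lemmas~\ref{test} and~\ref{track}. \hfill$\Diamond$
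\end{rem}

\begin{lem}\label{cut}
In both algorithms, $\MSOL\subseteq C_n$ and $\|d_n\|\leq1$.
\end{lem}

\begin{proof}
Let $p\in\MSOL$. Then $\langle g_n,p-y_n\rangle\leq0$ by \eqref{mvi}, and $\langle J(w_n-y_n)-d_n,p-y_n\rangle\leq0$ by \eqref{char}. Adding these gives $p\in C_n$. The vector $d_n$ is a convex combination of $0$ and unit vectors.
\end{proof}

\section{Convergence Analysis}\label{Sec:Convergence}

The first lemma is the usual inertial estimate, as in \cite{Alvarez,AA,SI}.

\begin{lem}\label{inertial}
Let Assumptions~\ref{Ass:VI} and~\ref{Ass:Par} hold with $X=H$. For Algorithm~\ref{Alg1}:
\begin{itemize}
\item[{\rm(i)}] $\lim\|x_n-p\|$ exists for every $p\in\MSOL$;
\item[{\rm(ii)}] $\|w_n-x_n\|$, $\|w_{n+1}-w_n\|$ and $\dist(w_n,C_n)$ tend to $0$.
\end{itemize}
\end{lem}

\begin{proof}
Let $p\in\MSOL$, $\varphi_n=\|x_n-p\|^2$, $v_n=x_n-x_{n-1}$ and $\kappa=(2-\rho)/\rho$. Assumption~\ref{Ass:Par} says that $2\delta:=\kappa(1-\alpha)^2-\alpha(1+\alpha)>0$. Let $z_n=P_{C_n\cap D_n}(w_n)$. Since $p\in C_n\cap D_n$, we have $\langle z_n-w_n,w_n-p\rangle\leq-\|z_n-w_n\|^2$. Hence
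$$\varphi_{n+1}\leq\|w_n-p\|^2-\kappa\|x_{n+1}-w_n\|^2.$$
Moreover,
\begin{align*}
\|w_n-p\|^2&=\varphi_n+\alpha_n(\varphi_n-\varphi_{n-1})+\alpha_n(1+\alpha_n)\|v_n\|^2,\\
\|x_{n+1}-w_n\|^2&=\|v_{n+1}-\alpha_nv_n\|^2\geq(1-\alpha_n)\|v_{n+1}\|^2-\alpha_n(1-\alpha_n)\|v_n\|^2.
\end{align*}
With $\mu_n=\alpha_n(1+\alpha_n)+\kappa\alpha_n(1-\alpha_n)$, it follows that
\begin{equation}\label{rec}
\varphi_{n+1}\leq\varphi_n+\alpha_n(\varphi_n-\varphi_{n-1})+\mu_n\|v_n\|^2-\kappa(1-\alpha_n)\|v_{n+1}\|^2.
\end{equation}
Put $\Gamma_n=\varphi_n-\alpha_n\varphi_{n-1}+\mu_n\|v_n\|^2$. Since $\alpha_n\leq\alpha_{n+1}$ and $\kappa(1-\alpha_n)-\mu_{n+1}\to2\delta$, there is $n_0$ such that
$$\Gamma_{n+1}\leq\Gamma_n-\delta\|v_{n+1}\|^2\quad\forall n\geq n_0.$$
Thus $\varphi_n\leq\alpha\varphi_{n-1}+\Gamma_{n_0}$ for $n\geq n_0$, so $\{\varphi_n\}$ is bounded. Then $\{\Gamma_n\}$ is bounded below, and $\sum\|v_n\|^2<\infty$. Now \eqref{rec} and Lemma~\ref{aa} give (i). Part (ii) follows from $v_n\to0$ and $\dist(w_n,C_n)\leq\|z_n-w_n\|=\|x_{n+1}-w_n\|/\rho$.
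\end{proof}

The next lemma is the only place where Assumption~\ref{Ass:VI}(b) is used. Perturbing the test point is a standard device for quasimonotone mappings (see, e.g., \cite{LiuYang}). The usual perturbation changes direction along the sequence, and this calls for continuity of $F$. We perturb in one fixed direction at a time and then use the uniform boundedness principle, much as in classical proofs that monotone operators are locally bounded.

\begin{lem}\label{test}
Let Assumption~\ref{Ass:VI}(a),(b) hold and let $p\in C$. Suppose that for every $u\in C$ there is a sequence $\{z_k\}\subseteq C$ with $z_k\rightharpoonup p$, $F(z_k)\neq0$ and
\begin{equation}\label{testineq}
\limsup_{k\to\infty}\Big\langle\frac{F(z_k)}{\|F(z_k)\|},z_k-u\Big\rangle\leq0.
\end{equation}
Then $p\in\MSOL$.
\end{lem}

\begin{proof}
Suppose that $c:=\langle F(u),p-u\rangle>0$ for some $u\in C$. In case (F1) we may assume that $u\in\inte\Omega$. Indeed, a small move from $u$ towards a point of $C\cap\inte\Omega$ lands in $C\cap\inte\Omega$, and by hemicontinuity it preserves the strict inequality. Take the sequence $\{z_k\}$ that belongs to $u$, and put
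$$f_k=\frac{F(z_k)}{\|F(z_k)\|},\qquad b_k=\max\{\langle f_k,z_k-u\rangle,0\}+\frac1k.$$
Then $b_k\to0$, so $\|f_k/b_k\|\to\infty$. By the uniform boundedness principle there is $v\in X$ with
\begin{equation}\label{unb}
\sup_k\frac{\langle f_k,v\rangle}{b_k}=+\infty.
\end{equation}

\noindent\textbf{Case (F1).} By hemicontinuity,
$$\langle F(u+tv),p-u-tv\rangle=\langle F(u+tv),p-u\rangle-t\langle F(u+tv),v\rangle\to c\quad\text{as }t\downarrow0.$$
Fix $t>0$ such that $u'=u+tv\in\Omega$ and $\langle F(u'),p-u'\rangle>0$. For large $k$ we have $\langle F(u'),z_k-u'\rangle>0$, and quasimonotonicity gives $\langle f_k,z_k-u'\rangle\geq0$. Therefore
$$t\langle f_k,v\rangle\leq\langle f_k,z_k-u\rangle\leq b_k$$
for large $k$. This contradicts \eqref{unb}.

\smallskip
\noindent\textbf{Cases (F2) and (F3).} For large $k$, monotonicity gives
\begin{equation}\label{large}
b_k\|F(z_k)\|\geq\langle F(z_k),z_k-u\rangle\geq\langle F(u),z_k-u\rangle\geq c/2.
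\end{equation}
Under (F3) this is impossible, because $\{z_k\}$ is bounded and $b_k\to0$. Under (F2), fix $t>0$ with $u'=u+tv\in\Omega$. There is $M>0$ such that $\langle F(z_k),z_k-u'\rangle\geq\langle F(u'),z_k-u'\rangle\geq-M$ for all $k$. By \eqref{large},
$$t\langle f_k,v\rangle\leq\langle f_k,z_k-u\rangle+\frac M{\|F(z_k)\|}\leq\Big(1+\frac{2M}c\Big)b_k$$
for large $k$. This again contradicts \eqref{unb}.
\end{proof}

We now come to the main step, which takes the place of the line search analysis. The rule \eqref{theta} makes $d_n$ adjust much faster than $w_n$ moves. As a result we never have to compare the values of $F$ at nearby points.

\begin{lem}\label{track}
Let Assumption~\ref{Ass:VI}(a),(b) hold. Suppose that Algorithm~\ref{Alg1} or~\ref{Alg2} generates a bounded infinite sequence $\{w_n\}$ with $\|w_{n+1}-w_n\|\to0$ and $\dist(w_n,C_n)\to0$. Then
\begin{itemize}
\item[{\rm(a)}] $\|w_n-y_n\|\to0$;
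\item[{\rm(b)}] every weak sequential cluster point of $\{w_n\}$ lies in $\MSOL$.
\end{itemize}
\end{lem}

\begin{proof}
Put $r_n=w_n-y_n$ and $\Phi_n=\Phi(w_n,d_n)=\langle d_n,r_n\rangle-\frac12\|r_n\|^2$. By Lemmas~\ref{prox}(a) and~\ref{cut}, the sequences $\{y_n\}$, $\{r_n\}$, $\{a_n\}$ and $\{\Phi_n\}$ are bounded. By \eqref{theta},
\begin{equation}\label{scales}
\theta_n\to0,\qquad\sum_n\theta_n=\infty,\qquad\|w_{n+1}-w_n\|\leq\theta_n^2\ \text{ for large }n.
\end{equation}

\noindent\textbf{Step 1.} \emph{Let $\{h_n\}$ and $\{b_n\}$ be real sequences, with $\{b_n\}$ bounded, such that}
\begin{equation}\label{window}
\theta_nh_n\leq b_{n+1}-b_n+o(\theta_n).
\end{equation}
\emph{Then there are indices $k(n)\geq n$ with $\|w_{k(n)}-w_n\|\to0$ and $\limsup_nh_{k(n)}\leq0$.}

Let $\bar\theta_n=\sup_{k\geq n}\theta_k$ and $T_n=\bar\theta_n^{-1/2}$, so that $T_n\to\infty$. Let $N\geq n$ be the least index with $\sum_{k=n}^N\theta_k\geq T_n$, and let $k(n)$ minimize $h_k$ over $n\leq k\leq N$. Sum \eqref{window} over this range and divide by $\sum_{k=n}^N\theta_k$. This gives
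$$h_{k(n)}\leq\frac{2\sup_k|b_k|}{T_n}+o(1).$$
For large $n$, \eqref{scales} and the minimality of $N$ give
$$\|w_{k(n)}-w_n\|\leq\sum_{k=n}^{N-1}\theta_k^2\leq\bar\theta_nT_n=\bar\theta_n^{1/2}\to0.$$

\noindent\textbf{Step 2.} \emph{We have}
\begin{equation}\label{descent}
\Phi_{n+1}\leq\Phi_n-\theta_n\|r_n\|^2+o(\theta_n).
\end{equation}
By Lemma~\ref{prox}(a) and \eqref{scales}, $\Phi_{n+1}=\Phi(w_n,d_{n+1})+O(\theta_n^2)$. Since $d_{n+1}-d_n=\theta_n(g_n-d_n)$ has norm at most $2\theta_n$, Lemma~\ref{prox}(b),(c) yields
$$\Phi(w_n,d_{n+1})\leq\Phi_n+\theta_n\langle g_n-d_n,r_n\rangle+o(\theta_n).$$
For every $x\in C_n$ we have $\langle a_n,r_n\rangle\leq\langle a_n,w_n-x\rangle$. Hence, by \eqref{banachstep},
$$\langle g_n-d_n,r_n\rangle=\langle a_n,r_n\rangle-\|r_n\|^2\leq\|a_n\|\dist(w_n,C_n)-\|r_n\|^2.$$
This proves \eqref{descent}.

\smallskip
\noindent\textbf{Step 3.} \emph{Proof of (a).} By \eqref{descent}, Step 1 applies to $h_n=\|r_n\|^2$ and $b_n=-\Phi_n$. It gives
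\begin{equation}\label{feas}
\dist(w_n,C)\leq\|w_n-w_{k(n)}\|+\|r_{k(n)}\|\to0.
\end{equation}
Let $\epsilon\in(0,1)$, and consider $n$ so large that the error term in \eqref{descent} is at most $\theta_n\epsilon^2/2$. Note that $\Phi_n\leq\|r_n\|$. So if $\Phi_n\geq\epsilon$, then $\Phi_{n+1}\leq\Phi_n-\theta_n\epsilon^2/2$. If $\Phi_n<\epsilon$, then $\Phi_{n+1}<2\epsilon$. Since $\sum\theta_n=\infty$, the second case occurs at some such index, and from then on $\Phi_n<2\epsilon$. Thus $\limsup\Phi_n\leq0$. Finally, \eqref{char} with $u=P_C(w_n)$ gives
\begin{align*}
\tfrac12\|r_n\|^2-\Phi_n=\langle Jr_n-d_n,r_n\rangle&\leq\langle Jr_n-d_n,w_n-P_C(w_n)\rangle\\
&\leq(\|r_n\|+1)\dist(w_n,C).
\end{align*}
Together with \eqref{feas}, this shows that $r_n\to0$.

\smallskip
\noindent\textbf{Step 4.} \emph{Proof of (b).} Let $w_{n_j}\rightharpoonup p$. By (a), $p\in C$. Fix $u\in C$ and put $b_n=\langle d_n,w_n-u\rangle$, which is a bounded sequence. By (a) and \eqref{scales},
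\begin{align*}
b_{n+1}-b_n&=\theta_n\langle g_n-d_n,w_n-u\rangle+\langle d_{n+1},w_{n+1}-w_n\rangle\\
&=\theta_n\langle g_n,y_n-u\rangle-\theta_n\langle d_n,y_n-u\rangle+o(\theta_n).
\end{align*}
By \eqref{char}, $\langle d_n,y_n-u\rangle\leq\langle Jr_n,y_n-u\rangle$, and the right-hand side tends to $0$. So \eqref{window} holds with $h_n=\langle g_n,y_n-u\rangle$. Take the corresponding indices $k(n)$ from Step 1 and put $z_j=y_{k(n_j)}$. Then $\|z_j-w_{n_j}\|\to0$, so $z_j\rightharpoonup p$, and \eqref{testineq} holds. Since $u\in C$ was arbitrary, Lemma~\ref{test} gives $p\in\MSOL$.
\end{proof}

\begin{thm}\label{main}
Let $X=H$ be a Hilbert space, and let Assumptions~\ref{Ass:VI} and~\ref{Ass:Par} hold. Then either Algorithm~\ref{Alg1} stops at a point $y_n\in\SOL$, or $\{x_n\}$, $\{w_n\}$ and $\{y_n\}$ converge weakly to the same point of $\MSOL$. This point lies in $\SOL$ whenever $F$ is hemicontinuous on $C$, and in particular in case {\rm(F1)}.
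\end{thm}

\begin{proof}
Suppose that the algorithm does not stop. By Lemma~\ref{inertial}, the hypotheses of Lemma~\ref{track} hold. Hence $x_n-w_n\to0$, $w_n-y_n\to0$, and all weak sequential cluster points of $\{x_n\}$ lie in $\MSOL$. Lemma~\ref{inertial}(i) and Lemma~\ref{opial} give the weak convergence. The last assertion is the inclusion $\MSOL\subseteq\SOL$ from Section~\ref{Sec:Prelims}.
\end{proof}

\begin{thm}\label{banach}
Let $X$ be uniformly convex and smooth, let Assumption~\ref{Ass:VI} hold, and let $\{\alpha_n\}$ be any bounded real sequence. Then Algorithm~\ref{Alg2} is well defined. Either it stops at a point $y_n\in\SOL$, or $\{x_n\}$, $\{w_n\}$ and $\{y_n\}$ converge in norm to $x^*=P_{\MSOL}(x_1)$.
\end{thm}

\begin{proof}
The characterization of metric projections shows that $x_n=P_{Q_n}(x_1)$ and $C_n\cap Q_n\subseteq Q_{n+1}$. Since $Q_1=X$, Lemma~\ref{cut} and induction give $\MSOL\subseteq C_n\cap Q_n$. So the algorithm is well defined. Suppose that it does not stop.

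The numbers $\ell_n=\|x_n-x_1\|$ are nondecreasing and at most $\|x^*-x_1\|$, because $x_{n+1}$ and $x^*$ lie in $Q_n$. The midpoint of $x_n$ and $x_{n+1}$ also lies in $Q_n$. Therefore
$$0\leq\tfrac12\ell_n^2+\tfrac12\ell_{n+1}^2-\|\tfrac12(x_n+x_{n+1})-x_1\|^2\leq\tfrac12(\ell_{n+1}^2-\ell_n^2)\to0.$$
By Lemma~\ref{uc}, $x_{n+1}-x_n\to0$. It follows that $w_n-x_n\to0$, $w_{n+1}-w_n\to0$ and $\dist(w_n,C_n)\leq\|w_n-x_{n+1}\|\to0$. By Lemma~\ref{track}, $w_n-y_n\to0$, and each weak sequential cluster point $p$ of $\{x_n\}$ lies in $\MSOL$. For such a point,
$$\|x^*-x_1\|\leq\|p-x_1\|\leq\lim\ell_n\leq\|x^*-x_1\|,$$
so $p=x^*$. Thus $x_n-x_1\rightharpoonup x^*-x_1$ and $\|x_n-x_1\|\to\|x^*-x_1\|$. In a uniformly convex space this implies $x_n\to x^*$.
\end{proof}

\begin{cor}\label{cor}
Let Assumption~\ref{Ass:Par} hold and let $C\subseteq H$ be nonempty, closed and convex.
\begin{itemize}
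\item[{\rm(a)}] If $F:H\to H$ is pseudomonotone and hemicontinuous and $\SOL\neq\emptyset$, then Algorithm~\ref{Alg1} stops at, or converges weakly to, a point of $\SOL$.
\item[{\rm(b)}] Let $T:H\to2^H$ be maximal monotone with $C\subseteq\Omega:=\inte\dom T$, and suppose that
$$S:=\{x\in C:\text{there is }\xi\in T(x)\text{ with }\langle\xi,u-x\rangle\geq0\ \ \forall u\in C\}$$
is nonempty. If $F$ is any selection of $T$ on $\Omega$, then Algorithm~\ref{Alg1} stops at, or converges weakly to, a point of $S$.
\end{itemize}
\end{cor}

\begin{proof}
In (a), condition (F1) holds and $\SOL=\MSOL$.

In (b), we use the standard facts that $\Omega$ is convex, that $T$ is locally bounded on $\Omega$ with closed convex values, and that its graph is sequentially closed in the strong $\times$ weak topology \cite{BC}. Condition (F2) holds, and a zero of $F$ in $C$ belongs to $S$. It remains to show that $S=\MSOL$. Monotonicity gives $S\subseteq\MSOL$. Conversely, let $p\in\MSOL$ and $u\in C$. Then $\langle F(p+t(u-p)),u-p\rangle\geq0$ for $t\in(0,1]$. Taking a weak cluster point as $t\downarrow0$, we get $\max_{\xi\in T(p)}\langle\xi,u-p\rangle\geq0$. Since $T(p)$ is convex and weakly compact, the minimax theorem gives
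$$\max_{\xi\in T(p)}\inf_{u\in C}\langle\xi,u-p\rangle=\inf_{u\in C}\max_{\xi\in T(p)}\langle\xi,u-p\rangle\geq0.$$
Hence $p\in S$.
\end{proof}

\begin{rem}
Theorems~\ref{main} and~\ref{banach} apply to all the mappings of Example~\ref{ex} when $0\in C$. Theorem~\ref{banach} needs no weak continuity of $J$, so it holds in every $L^p$ with $1<p<\infty$. Corollary~\ref{cor}(b) needs neither paramonotonicity of $T$ nor boundedness on bounded sets. It therefore covers saddle point problems for nonsmooth continuous convex-concave functions. \hfill$\Diamond$
\end{rem}

\section{Comparison with the Line Search Method}\label{Sec:Counter}

One might hope that a finer analysis would extend \cite[Thm.\ 4.4]{SI} to continuous mappings without any change of method. The next theorem rules this out. It includes the non-inertial case $\alpha_n=0$.

\begin{thm}\label{counter}
Let $\gamma,\sigma\in(0,1)$. There is $\varepsilon>0$ such that, for every sequence $\{\alpha_n\}\subseteq[0,\varepsilon]$, there are a separable Hilbert space $H$, a monotone mapping $F:H\to H$ of class $C^\infty$ whose only zero is $0$, and a starting point with the following property. The method \eqref{SIalg}--\eqref{armijo} with $C=H$ generates a bounded infinite sequence that does not converge weakly and has no weak cluster point in $\SOL=\{0\}$.
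\end{thm}

\begin{proof}
We first run \eqref{SIalg} for a skew operator with prescribed small steps. We then add a monotone term that vanishes along this trajectory and makes the line search reject all larger steps. The constants in $O(\cdot)$, and the constant $K$, depend only on $\gamma$. The number $\varepsilon$ is taken small in terms of $\gamma$.

Let $I=[\frac12,1]$ carry normalized Lebesgue measure $m$, and regard $H=\mathbb C\times L^2(I,m;\mathbb C)$ as a real Hilbert space. Define $A(\zeta,f)=(i\zeta,\,\omega\mapsto i\omega f(\omega))$. This operator is skew-adjoint and injective, and $\|A\|\leq1$. We identify a continuous function $f$ on $I$ with $(f(1),f)\in H$. On such functions $A$ is multiplication by $i\omega$.

Choose $j_0$ with $\gamma^{j_0}\leq\varepsilon$. Let $\{\eta_n\}_{n\geq1}$ consist of consecutive blocks indexed by $j=j_0,j_0+1,\dots$, where block $j$ has $\lceil2\gamma^{-j}\rceil$ terms equal to $\gamma^j$. Put $\eta_0=\eta_1$. Each block has sum in $[2,3]$, and
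\begin{equation}\label{eta}
\gamma\eta_{n-1}\leq\eta_n\leq\eta_{n-1}\leq\varepsilon,\qquad\sum\eta_n=\infty,\qquad\sum\eta_n^2=O(\varepsilon).
\end{equation}

\noindent\textbf{Step 1: the trajectory.} Let $x_0=x_1$ be the constant function $1$, and define
$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=w_n-\eta_nAw_n,\qquad x_{n+1}=w_n-\lambda_nAy_n,$$
where $\lambda_n=\eta_n\|Aw_n\|^2/\|Ay_n\|^2$. By skewness,
\begin{equation}\label{skew}
\langle Ay_n,Aw_n\rangle=\|Aw_n\|^2,\qquad\|Ay_n\|^2=\|Aw_n\|^2+\eta_n^2\|A^2w_n\|^2.
\end{equation}
So, as long as $w_n\neq0$, we have $\lambda_n=\eta_n+O(\eta_n^3)$, and $x_{n+1}$ is the projection of $w_n$ onto $\{x:\langle Ay_n,x-y_n\rangle\leq0\}$.

Let $s_1=0$ and $s_{n+1}=\alpha_ns_n+\eta_n$. If $\varepsilon\leq\gamma/2$, then $0\leq s_n\leq2\eta_{n-1}$. We claim that the functions $x_n$ have no zeros on $I$ and that
$$x_n/x_{n-1}=\exp(-i\omega s_n+e_n(\omega)),\qquad|e_n|\leq\eta_{n-1}^2.$$
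This holds for $n=1$. If it holds for $n$, then
\begin{align*}
w_n/x_n&=1+\alpha_n(1-x_{n-1}/x_n)=\exp\big(-i\omega\alpha_ns_n+O(\varepsilon\eta_n^2)\big),\\
x_{n+1}/w_n&=1-i\omega\lambda_n-\omega^2\lambda_n\eta_n=\exp\big(-i\omega\eta_n-\tfrac12\omega^2\eta_n^2+O(\eta_n^3)\big).
\end{align*}
Hence $|e_{n+1}|\leq(\frac12+O(\varepsilon))\eta_n^2\leq\eta_n^2$, which proves the claim. The same two formulas give
\begin{equation}\label{ratio}
w_{n+1}/w_n=\exp\big(-i\omega\tau_n-\tfrac12\omega^2\eta_n^2+O(\varepsilon\eta_n^2)\big),
\end{equation}
where the real numbers $\tau_n=\eta_n+\alpha_{n+1}s_{n+1}$ satisfy $\eta_n\leq\tau_n\leq(1+2\varepsilon)\eta_n$. Since $\omega\geq\frac12$, we have $|w_{n+1}|\leq|w_n|\leq1$ on $I$. Put $t_n=\sum_{j<n}\tau_j$. By \eqref{eta} and \eqref{ratio},
\begin{equation}\label{asym}
w_n=\exp(-i\omega t_n+R_n(\omega)),\qquad R_n=O(\varepsilon),
\end{equation}
and $\{R_n\}$ converges uniformly on $I$. As $t_n\to\infty$ and $t_{n+1}-t_n\to0$, the cluster points of $\{w_n(1)\}$ fill a circle of positive radius about $0$. Also $x_n-w_n\to0$. Thus $\{x_n\}$ is bounded, does not converge weakly, and does not have $0$ as a weak cluster point.

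\smallskip
\noindent\textbf{Step 2: separation.} Fix $n$ and write $E=\eta_n/\gamma$ and $\mu=(2-\gamma)E$. Define
$$\bar y_n=w_n-EAw_n,\qquad c_n=(0,e^{-i\mu\omega}w_n),\qquad\beta_n=\int_I|w_n|^2\big(1+\tfrac12\omega^2\eta_n^2\big)\,dm.$$
Then $\|c_n\|\leq1$ and $\beta_n=1+O(\varepsilon)\geq\frac12$. By \eqref{asym} and the Riemann--Lebesgue lemma, $c_n\rightharpoonup0$ as $n\to\infty$. We show that
\begin{equation}\label{sep}
\langle c_n,z\rangle\leq\beta_n<\langle c_n,\bar y_n\rangle\quad\text{for all }k\geq1\text{ and }z\in\{w_k,y_k\}.
\end{equation}
For a continuous function $z$ put $q(z)=\operatorname{Re}(e^{i\mu\omega}z/w_n)$, so that $\langle c_n,z\rangle=\int_I|w_n|^2q(z)\,dm$. The strict inequality in \eqref{sep} follows from
$$q(\bar y_n)=\cos\mu\omega+E\omega\sin\mu\omega=1+\tfrac12\gamma(2-\gamma)\omega^2E^2+O(E^4)>1+\tfrac12\gamma^2\omega^2E^2.$$
For the other inequality we distinguish three cases. If $k<n$, write $L=\sum_{k<j<n}\eta_j$.

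\smallskip
\noindent\emph{Case 1: $k\geq n$.} Here $|z|\leq|w_k|(1+\omega^2\eta_k^2)^{1/2}\leq|w_n|(1+\frac12\omega^2\eta_n^2)$. So $q(z)\leq1+\frac12\omega^2\eta_n^2$.

\smallskip
\noindent\emph{Case 2: $k<n$ and $L\leq1$.} No whole block lies strictly between $k$ and $n$, so $\eta_j\leq E$ for $k\leq j<n$. By \eqref{ratio} and $y_k=(1-i\omega\eta_k)w_k$,
$$\log|z/w_n|\leq\tfrac12\omega^2(1+K\varepsilon)(EL+2E^2).$$
The quotient $w_k/w_n$ has argument $\omega(L+\eta_k)(1+O(\varepsilon))$, and $y_k/w_k$ has argument $-\omega\eta_k(1+O(\varepsilon))$. Since $\eta_k\leq E\leq\mu$, the argument $\vartheta$ of $e^{i\mu\omega}z/w_n$ satisfies
$$(1-K\varepsilon)\,\omega(L+\mu)\leq\vartheta\leq1+O(\varepsilon)\leq\pi/2.$$
We have $\cos\vartheta\leq e^{-\vartheta^2/2}$ on $[0,\pi/2]$, and $(L+\mu)^2\geq2EL+(2-\gamma)^2E^2$. In the resulting bound for $q(z)=|z/w_n|\cos\vartheta$, the coefficient of $EL$ in the exponent is negative. Dropping that term gives
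$$q(z)\leq\exp\Big(\tfrac12\omega^2E^2\big(2-(2-\gamma)^2+O(\varepsilon)\big)\Big).$$
Because $2-(2-\gamma)^2=\gamma^2-2(1-\gamma)^2$, the right-hand side is at most $1+\frac12\gamma^2\omega^2E^2=1+\frac12\omega^2\eta_n^2$ for small $\varepsilon$.

\smallskip
\noindent\emph{Case 3: $k<n$ and $L>1$.} Now $t:=t_n-t_k>1$, and \eqref{asym} gives
$$\langle c_n,z\rangle\leq\Big|\int_Ie^{i\omega t}\,dm\Big|+O(\varepsilon)=\frac{|\sin(t/4)|}{t/4}+O(\varepsilon)\leq4\sin\tfrac14+O(\varepsilon).$$
This is less than $\beta_n$ for small $\varepsilon$, since $4\sin\frac14<1$. The proof of \eqref{sep} is complete.

\smallskip
\noindent\textbf{Step 3: the cost function.} Let $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ for $t\leq0$. For numbers $\Lambda_j>0$ chosen below, define
$$F(x)=Ax+\sum_{j\geq1}N_j(x),\qquad N_j(x)=\Lambda_j\,\psi\big(\langle c_j,x\rangle-\beta_j\big)\,c_j.$$
Each $N_j$ is monotone and of class $C^\infty$. Since $c_j\rightharpoonup0$, $\|c_j\|\leq1$ and $\beta_j\geq\frac12$, all but finitely many $N_j$ vanish on any given ball of radius $\frac14$. So $F$ is monotone and of class $C^\infty$, and $F(0)=0$. If $F(x)=0$, then $\sum_j\langle N_j(x),x\rangle=0$. Each term with $N_j(x)\neq0$ is positive, so all $N_j(x)$ vanish. Hence $Ax=0$ and $x=0$.

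By \eqref{sep}, every $N_j$ vanishes at all the points $w_n$ and $y_n$. So $r(w_n)=F(w_n)=Aw_n\neq0$ and $F(y_n)=Ay_n$. By \eqref{skew}, the step $\eta_n$ passes the test \eqref{armijo}.

Monotonicity of $N_j$ and $N_j(w_n)=0$ give $\langle N_j(\bar y_n),Aw_n\rangle\leq0$ for all $j$. For $j=n$ the inequality is strict, because $\langle c_n,\bar y_n\rangle>\beta_n\geq\langle c_n,w_n\rangle$. Choose $\Lambda_n$ so that $\langle N_n(\bar y_n),Aw_n\rangle=-\|Aw_n\|^2$. Since $\langle A\bar y_n,Aw_n\rangle=\|Aw_n\|^2$, monotonicity of $F$ yields
$$\langle F(w_n-\eta Aw_n),Aw_n\rangle\leq\langle F(\bar y_n),Aw_n\rangle\leq0\quad\forall\eta\geq\eta_n/\gamma.$$
Every power of $\gamma$ larger than $\eta_n$ is therefore rejected. By induction, \eqref{SIalg}--\eqref{armijo} applied to $F$ generates exactly the trajectory of Step 1.
\end{proof}

The mapping just constructed satisfies (F1) and (F2). On the same problem, Algorithm~\ref{Alg1} therefore stops at $0$ or converges weakly to $0$ from every starting point. This includes the variant of Remark~\ref{Rem:method}(b), which differs from \eqref{SIalg} only by the half-space $C_n$.

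\section{Final Remarks}\label{Sec:Final}

A running average of normalized values of $F$ can replace the line search in the inertial projection method. With this change, weak convergence extends from affine to closed convex sets, and from monotone mappings that are uniformly continuous on bounded sets to quasimonotone hemicontinuous ones. Without a change, it can fail for smooth monotone mappings. The same half-spaces give strong convergence in uniformly convex smooth Banach spaces.

Our results are qualitative: we prove no rate and make no claim about numerical speed. Inertial factors $\alpha\geq1/3$ are reached only through relaxation or the hybrid step. We do not know whether the interior condition in (F1) can be removed when $F$ is continuous, or whether Theorem~\ref{counter} holds for all constant inertial factors below $1/3$.

\end{document}
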